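\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{\bfseries A short proof of the composition formula for projectors
with an application to constraint reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dao, Dizon, Hogan and Tam which describes
when projecting onto a closed affine subspace $A$, and then onto a proximinal set
$B$, yields the projector onto $A\cap B$. The composition formula is obtained from
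two equalities between sets of minimizers. The converse for convex $B$ needs no
argument of its own, since it is the forward implication with the two sets
exchanged. By a separate argument, we show that this converse only requires
$A\cap B$ to be convex, and that no weaker condition on $A\cap B$ suffices.
\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):}
41A65 $\cdot$ 46C05 $\cdot$ 90C26

\section{Introduction}

A \emph{projection algorithm} searches for a common point of several sets by
computing nearest points in one set at a time. Two sets $A$ and $B$ can be handled
as a single constraint, at no extra cost, whenever their projectors satisfy the
\emph{composition formula}
\begin{equation}\label{e:formula}
  P_BP_A=P_{A\cap B}.
\end{equation}
For closed linear subspaces of a Hilbert space, it is classical that
\eqref{e:formula} is equivalent to each of the inclusions $P_A(B)\subseteq B$ and
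$P_B(A)\subseteq A$ \cite[Lemma~9.2]{deutsch}. Dao, Dizon, Hogan and Tam
\cite[Theorem~3.1]{ddht} determined what remains true when $A$ is a closed affine
subspace and $B$ is only proximinal. Their theorem underlies the \emph{constraint
reduction reformulation}, which they applied to the construction of wavelets.
Campoy \cite[Lemma~2.9]{campoy} later refined one of its implications by
essentially the same argument.

The proof in \cite{ddht} contains three separate computations. The first passes
from $P_A(B)\subseteq B$ to $P_B(A)\subseteq A$. The second derives
\eqref{e:formula} by choosing a point from each side and comparing distances to
obtain two inclusions. The third returns from \eqref{e:formula} to
$P_A(B)\subseteq B$, for convex $B$, by combining two variational relations.

Our aim is to prove the whole theorem with less work. We observe that the first
computation uses only the convexity of $A$. It therefore applies with $A$ and $B$
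exchanged, and the third computation disappears. We replace the second by a chain
of two equalities, which also gives Campoy's refinement.

The tools are elementary, and we do not claim them as new. Lemma~\ref{l:exchange}
is the first computation of \cite{ddht} in its natural generality. For two closed
convex sets, we recall the resulting symmetry from the literature on invariant sets
of semigroups, in particular \cite{mvv} (this attribution is from memory). The
first equality in our chain is the \emph{reduction principle} of best
approximation; see \cite[Chapter~5]{deutsch} and, for nonconvex sets in Euclidean
space, \cite[Lemma~4.3]{blpw}. Both tools are proved below. The only result on
projectors that we quote is the existence of nearest points in closed convex sets.

Section~\ref{s:prelim} fixes notation and proves the one inequality we need.
Section~\ref{s:main} gives the proof of the theorem, followed by a sharper form of
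its converse part. Section~\ref{s:app} records the consequence for constraint
reduction.

\section{Preliminaries}\label{s:prelim}

Throughout, $\HH$ is a real Hilbert space, and affine subspaces are nonempty.

\begin{definition}
For $S\subseteq\HH$ and $x\in\HH$, let $P_S(x)$ be the possibly empty set of
minimizers of $\|x-\cdot\|$ over $S$. We call $P_S$ the \emph{projector} onto $S$,
and we call $S$ \emph{proximinal} if $P_S(x)\neq\varnothing$ for every $x\in\HH$.
For $X\subseteq\HH$, we put $P_S(X):=\bigcup_{x\in X}P_S(x)$.
\end{definition}

We identify a singleton with its element. Since $P_S(x)=x$ for $x\in S$, we always
have
\begin{equation}\label{e:trivial}
  S\cap X\subseteq P_S(X)\subseteq S.
\end{equation}
Every nonempty closed convex subset of $\HH$ is proximinal
\cite[Theorem~3.5]{deutsch}. The following form of Pythagoras' theorem is standard.

\begin{proposition}\label{p:pyth}
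Let $C\subseteq\HH$ be convex, let $x\in\HH$ and let $p\in P_C(x)$. Then
\begin{equation}\label{e:pyth}
  \|x-c\|^2\geq\|x-p\|^2+\|p-c\|^2\quad\text{for all }c\in C,
\end{equation}
with equality if $C$ is an affine subspace. In particular, $P_C(x)=\{p\}$.
\end{proposition}

\begin{proof}
Put $\beta:=-2\langle x-p,c-p\rangle$. The function
\[
  t\mapsto\|x-p-t(c-p)\|^2=\|x-p\|^2+\beta t+t^2\|p-c\|^2
\]
attains its minimum over $[0,1]$ at $t=0$, so $\beta\geq0$. If $C$ is affine, then
$t=0$ is a minimizer over $\mathbb{R}$, so $\beta=0$. Now take $t=1$.
\end{proof}

\section{Projectors onto Affine Sections}\label{s:main}

\subsection{The Composition Theorem}

We begin with the observation that will be used in both directions.

\begin{lemma}\label{l:exchange}
Let $C\subseteq\HH$ be convex and proximinal, and let $S\subseteq\HH$ be arbitrary.
If $P_C(S)\subseteq S$, then $P_S(C)\subseteq C$.
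\end{lemma}

\begin{proof}
Let $c\in C$ and $s\in S\setminus C$. The point $P_C(s)$ lies in $S$ and, by
\eqref{e:pyth}, is strictly closer to $c$ than $s$ is. Hence $s\notin P_S(c)$.
\end{proof}

The next result is \cite[Theorem~3.1]{ddht}. There the first conclusion is stated
as (a)$\implies$(b)$\implies$(c)$\implies$(d)$\implies$(e).

\begin{theorem}[Dao--Dizon--Hogan--Tam]\label{t:main}
For a closed affine subspace $A\subseteq\HH$ and a proximinal set $B\subseteq\HH$,
the conditions
\begin{enumerate}[(a)]
  \item $P_A(B)\subseteq B$,
  \item $P_A(B)=A\cap B$,
  \item $P_B(A)\subseteq A$,
  \item $P_B(A)=A\cap B$,
  \item $P_BP_A=P_{A\cap B}$
\end{enumerate}
satisfy \textup{(a)$\iff$(b)$\implies$(c)$\iff$(d)$\iff$(e)}. When $B$ is convex,
all five are equivalent.
\end{theorem}

\begin{proof}
(a)$\iff$(b) and (c)$\iff$(d): Both are immediate from \eqref{e:trivial}.

(a)$\implies$(c), and (c)$\implies$(a) for convex $B$: These are
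Lemma~\ref{l:exchange} with $(C,S)=(A,B)$ and with $(C,S)=(B,A)$, respectively.

(c)$\implies$(e): Let $x\in\HH$ and $a:=P_A(x)$. Then
\begin{equation}\label{e:chain}
  P_{A\cap B}(x)=P_{A\cap B}(a)=P_B(a).
\end{equation}
The first equality holds because $\|x-\cdot\|^2$ and $\|a-\cdot\|^2$ differ by a
constant on $A$, by the equality case of \eqref{e:pyth}. The second holds because
$\|a-\cdot\|$ has minimizers over $B$ and, by (c), all of them lie in $A\cap B$.

(e)$\implies$(c): For $a\in A$, we have
$P_B(a)=P_BP_A(a)=P_{A\cap B}(a)\subseteq A$.
\end{proof}

\begin{remark}
The arguments in \cite{ddht} and \cite{campoy} start by selecting a point of
$P_{A\cap B}(x)$, whose existence calls for a small additional step in infinite
dimensions. No such selection is made in \eqref{e:chain}, and the proximinality of
$A\cap B$ comes out as a consequence.

Moreover, the first equality in \eqref{e:chain} does not use (c). If only some
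minimizer of $\|a-\cdot\|$ over $B$ lies in $A$, then the minimal values over $B$
and over $A\cap B$ still agree, so $P_{A\cap B}(a)=A\cap P_B(a)$. Thus
$P_{A\cap B}(x)=A\cap P_BP_A(x)$ whenever the right-hand side is nonempty, which
gives \cite[Lemma~2.9]{campoy}.
\end{remark}

\subsection{The Role of Convexity}

The proof of Theorem~\ref{t:main} is complete, and this subsection is a supplement
to it. In \cite[Section~3.1]{ddht}, an annulus and a line through its centre show
that (e) need not imply (a). On the other hand, all five conditions hold for the
horizontal axis and the nonconvex set $\{(x,y):\sqrt{|x|}+\sqrt{|y|}\leq1\}$. The
intersection consists of two segments in the first case and of one segment in the
second. We now show that convexity of the intersection is the relevant hypothesis.

\begin{proposition}\label{p:hull}
In the setting of Theorem~\ref{t:main}, condition \textup{(c)} implies
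\[
  P_A(B)\subseteq\overline{\operatorname{conv}}\,(A\cap B).
\]
Consequently, \textup{(a)--(e)} are equivalent whenever $A\cap B$ is convex.
\end{proposition}

\begin{proof}
Assume (c). The set $C:=\overline{\operatorname{conv}}\,(A\cap B)$ is contained in
$A$ and contains the nonempty set $P_B(A)$. Let $b\in B$, and put $p:=P_A(b)$,
$q:=P_C(p)$ and $u:=p-q$. For $t\geq0$, the point $a:=p+tu$ lies in $A$. Choose
$c\in P_B(a)\subseteq C$. The proof of Proposition~\ref{p:pyth} gives
$\langle u,c-q\rangle\leq0$, and therefore
\[
  (1+t)^2\|u\|^2\leq\|(1+t)u-(c-q)\|^2=\|a-c\|^2
  \leq\|a-b\|^2=\|b-p\|^2+t^2\|u\|^2,
\]
where the last step is the equality case of \eqref{e:pyth}. Hence
$(1+2t)\|u\|^2\leq\|b-p\|^2$ for all $t\geq0$. This forces $u=0$, that is,
$p\in C$.

A proximinal set is closed, since it contains every point at distance zero from it.
So if $A\cap B$ is convex, then $C=A\cap B$ and (a) follows.
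\end{proof}

Under (c), the set $A\cap B$ is proximinal. The next example shows that, when
$A\neq\HH$, the implication (c)$\implies$(a) can fail for every nonconvex choice of
this set.

\begin{example}
Let $A\neq\HH$ be a closed affine subspace, and let $K\subseteq A$ be proximinal
and nonconvex. Since $K$ is closed, there are $k_1,k_2\in K$ whose midpoint $m$ is
not in $K$. Choose $v$ orthogonal to $A-A$ with $\|v\|>\|k_1-k_2\|/2$, and set
$B:=K\cup\{m+v\}$. Then $B$ is proximinal and $A\cap B=K$. For $a\in A$, the
parallelogram law gives
\[
  \min_{i=1,2}\|a-k_i\|^2\leq\|a-m\|^2+\tfrac14\|k_1-k_2\|^2
  <\|a-m\|^2+\|v\|^2=\|a-(m+v)\|^2.
\]
Thus $P_B(A)\subseteq K$, and (c) holds. However, (a) fails because
$P_A(m+v)=m\notin B$.
\end{example}

\section{Application: Constraint Reduction}\label{s:app}

Let $r\geq2$ and let $K_1,\dots,K_r\subseteq\HH$ be proximinal. To find a common
point of these sets, the reformulation of \cite{ddht} intersects the diagonal $W$
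of $\HH^{r-1}$ with
\[
  V:=K_1\times\dots\times K_{r-2}\times(K_{r-1}\cap K_r).
\]
In place of $P_V$, its algorithms use the operator
\[
  Q_V(x_1,\dots,x_{r-1}):=P_{K_1}(x_1)\times\dots\times P_{K_{r-2}}(x_{r-2})
  \times P_{K_{r-1}}P_{K_r}(x_{r-1}).
\]

\begin{proposition}[{\cite[proof of Theorem~3.9(b)]{ddht}}]
If $K_r$ is a closed affine subspace and $P_{K_{r-1}}(K_r)\subseteq K_r$, then
$Q_V=P_V$.
\end{proposition}

\begin{proof}
Apply (c)$\implies$(e) with $A=K_r$ and $B=K_{r-1}$ to obtain
$P_{K_{r-1}}P_{K_r}=P_{K_{r-1}\cap K_r}$. The claim follows because the squared
distance to a product set is minimized one coordinate at a time.
\end{proof}

Under these hypotheses, the constraint-reduced alternating projection and
Douglas--Rachford methods are the usual two-set methods for $V$ and $W$. The
convergence theorems of \cite{ddht} use Theorem~\ref{t:main} only through this
identification, and we leave the rest of their proofs unchanged.

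\section{Conclusions}

We have proved the theorem of Dao, Dizon, Hogan and Tam from two uses of
Proposition~\ref{p:pyth}. The inequality transfers invariance from one set to the
other, which gives both the forward implication and the convex converse. The
equality case gives the composition formula. We have also shown that convexity of
$B$ can be relaxed to convexity of $A\cap B$, and that for a proper affine subspace
$A$ no weaker condition on the intersection alone is sufficient.

\end{document}
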